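\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{The Price of State Sensing in MDPs:\\ A Sharp Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that pays $k$ each time it observes the state of a discounted Markov Decision Process (MDP) must plan action sequences of unbounded length between observations. We call its excess cost over the fully observed optimum the \emph{price of sensing}. Existing planners have only additive guarantees, which can exceed the optimal price by an arbitrary factor. We show that relative approximation is governed by $k/\Delta$, where $\Delta$ is the action gap of the underlying MDP. The optimal price can be approximated within $(1+\eps)\max\{2,1+k/\Delta\}$ in time polynomial in the input length and $1/\eps$. This holds for arbitrary dynamics, and even when the effective horizon is exponentially long. Every factor below $1+k/\Delta$ is NP-hard, so for $k\ge\Delta$ the threshold is exactly $1+k/\Delta$. When the effective horizon is polynomial, we give an approximation scheme whose exponent has the optimal order in $1/\eps$ under the Exponential Time Hypothesis. Both algorithms rest on the fact that near-optimal blind action sequences consist of a few periodic pieces.
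\end{abstract}

\section{Introduction}

A controller often has to pay to learn the state of its system, whether by ordering a laboratory test, waking a sensor or inspecting a machine. \citet{kapoor} model this by adding a sensing cost $k$ to a finite MDP with discount factor $\alpha$. Between two observations the agent acts blindly, and the number of blind action sequences grows exponentially with their length. Kapoor and Nair seek tractable, near-optimal algorithms for this model. They argue that the option of removing all uncertainty at a fixed cost should make it easier than a general partially observable MDP (POMDP).

Each of their two methods meets half of this goal. Selective Policy Improvement (SPI) is fast and performs well in their experiments, but has no known approximation ratio. Truncation to at most $L$ consecutive blind actions loses at most $\alpha^Lk/(1-\alpha)$, but takes time exponential in $L$.

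The quantity a planner can influence is the excess of its cost over that of an agent who observes for free. We call it the \emph{price of sensing}. Sensing at every step has price $k/(1-\alpha)$, and planning matters most when the optimal price is far smaller. Additive bounds say little in that regime. For instance, every policy of truncation depth $L$ has price at least $k\alpha^L/(1-\alpha^{L+1})$, while the optimal price may be zero. We therefore ask: \emph{within what factor can the optimal price be attained in polynomial time?}

The answer depends on how the cost of one observation compares with the cost $\Delta$ of the cheapest mistake in the fully observed MDP. We prove the following.
\begin{itemize}
\item A blind sequence that is likely to agree with the fully observed optimal policy is eventually periodic, with a short period (Lemma~\ref{lem:periodic}). Polynomially many patterns therefore replace the exponential tree of blind sequences.
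\item The optimal price can be approximated within $(1+\eps)\max\{2,1+k/\Delta\}$ in polynomial time (Theorem~\ref{thm:main}). The running time is polynomial in $\log\frac1{1-\alpha}$, and the ratio does not depend on the horizon or on the numbers of states and actions. The underlying inequality holds for every MDP, with or without a gap.
\item Every factor below $1+k/\Delta$ is NP-hard (Theorem~\ref{thm:np}). This determines the approximation threshold whenever $k\ge\Delta$.
\item If $1/(1-\alpha)$ is polynomially bounded, a factor $1+\eps$ can be attained with a running-time exponent of $O(1+k/(\eps\Delta))$ (Theorem~\ref{thm:ptas}). The order $1/\eps$ is optimal under the Exponential Time Hypothesis, or ETH (Theorem~\ref{thm:eth}).
\end{itemize}

\noindent\textbf{Related Literature.}
The model goes back to \citet{hansen}, and its learning version is studied by \citet{bellinger}, \citet{nam} and \citet{krale}. The closest planning guarantees are the truncation bounds of \citet{kapoor} and the additive bound $k/(1-\alpha)$ of \citet{krale} for the act-then-measure heuristic. \citet{huang} and \citet{reisinger} keep the problem tractable by holding the action fixed between observations, or by restricting it to a parametrised family. We compete with unrestricted policies. We know of no earlier polynomial-time relative guarantee for this model.

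Planning is NP-hard without observations \citep{pt} and with randomly arriving ones \citep{bovy}, and general POMDPs are hard to approximate within any constant factor \citep{lusena}. The quasi-polynomial additive scheme of \citet{golowich} requires an informative observation at every step.

Several ingredients have precedents. Limiting the number of departures from a reference rule is the idea of limited discrepancy search \citep{harvey}, and the usefulness of action gaps is known from \citet{farahmand}. \citet{csz} show that blind average-reward MDPs have eventually periodic near-optimal strategies, without a polynomial bound on the period. Our periodicity proof is a pumping argument, akin to the one \citet{higuera} use to bound the length of probable strings. Optimising a stopping time over very long horizons also arises in \citet{cd}. Encoding truth assignments by residues modulo primes is due to \citet{sm}, and hiding a random clause from the agent is due to \citet{pt}.

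\section{Problem Formulation}

\noindent\textbf{Baseline MDP:}
We use the model of \citet{kapoor}. The MDP $\M$ has a set $\S$ of $n$ states, a finite action set $A$ with $|A|\ge2$, transition matrices $\T(a)$, costs $\C(s,a)$ and a discount factor $\alpha\in(0,1)$. Let $V^*$ and $Q^*$ be its optimal value and action-value functions, and fix an optimal policy $\mu:\S\to A$. Define the \emph{advantage} and the \emph{action gap} by
\[
g(s,a)=Q^*(s,a)-V^*(s)\ge0,\qquad \Delta=\min_{s\in\S,\ a\ne\mu(s)}g(s,a).
\]
Thus $\Delta>0$ exactly when every state has a unique optimal action.

\medskip\noindent\textbf{The price of sensing:}
In the problem $\M_k$ the agent knows $X_0$. At time $t$ it chooses an action $A_t$ and declares it to be either \emph{sensing} or \emph{blind}. A sensing action costs an additional $k>0$ at time $t$ and reveals $X_{t+1}$. A blind action reveals nothing. Policies may be randomised and history-dependent.

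The agent \emph{departs} at time $t$ if $A_t\ne\mu(X_t)$. For a policy $\pi$ and an initial state $s$, let
\[
N^\pi(s)=\E\sum_{t\ge0}\alpha^t\one\{\text{sensing action at }t\},\qquad
D^\pi(s)=\E\sum_{t\ge0}\alpha^t\one\{A_t\ne\mu(X_t)\}.
\]
Let $V^\pi_{\M_k}$ be the expected discounted cost of $\pi$, including sensing. The \emph{price} of $\pi$ is $W^\pi=V^\pi_{\M_k}-V^*$. Telescoping $\alpha^tV^*(X_t)$ gives
\begin{equation}\label{eq:price}
W^\pi=G^\pi+kN^\pi,\qquad G^\pi(s):=\E\sum_{t\ge0}\alpha^tg(X_t,A_t)\ \ge\ \Delta D^\pi(s).
\end{equation}
Put $W^*=\inf_\pi W^\pi$. Inequalities between vectors are entrywise, and $\|\cdot\|$ is the $\infty$-norm or its operator norm.

\medskip\noindent\textbf{Approximation:}
All data, including $\alpha$ and $k$, are rationals written in binary, with total length $B$. Linear programming gives $\mu$, $g$ and $\Delta$ in time $\poly(B)$. A \emph{$c$-approximation} consists of a policy $\hat\pi$ and a vector $\hat v$ with
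\[
W^{\hat\pi}\le\hat v\le c\,W^*.
\]
If costs are nonnegative, $\hat\pi$ is then also within a factor $c$ of the optimal total cost. Our hardness results apply to computing $\hat v$ alone.

\medskip\noindent\textbf{Plans:}
A \emph{word} is a finite sequence of actions. A \emph{plan} $\omega$ is a nonempty word, possibly drawn at random from a finite set when the plan starts. Its last action is sensing and the others are blind. For $v\in\mathbb R^\S$ let $F_av=g(\cdot,a)+\alpha\T(a)v$, and for $w=a_0\cdots a_{\ell-1}$ let $F_w=F_{a_0}\circ\cdots\circ F_{a_{\ell-1}}$. Executing $\omega$ and then paying $v$ at the observed state costs
\[
\E\,F_\omega\big(\tfrac k\alpha\one+v\big)=:c_\omega+P_\omega v .
\]
Here $c_\omega\ge0$, and $P_\omega$ is nonnegative with row sums at most $\alpha$.

A \emph{menu} $\Omega$ is a finite set of plans that contains all one-letter words. It defines a discounted semi-Markov decision problem on $\S$. By standard theory \citep{puterman}, the equation $v=\min_{\omega\in\Omega}(c_\omega+P_\omega v)$ has a unique solution $v_\Omega$. This solution is the least price among all policies that execute a succession of plans from $\Omega$, chosen by any history-dependent rule, and it is attained by assigning one plan to each state. Always sensing shows that $0\le v_\Omega\le k/(1-\alpha)$.

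\section{Planning with Periodic Runs}\label{sec:alg}

The algorithm has to decide what to play while blind and when to sense. We give one lemma for each decision, and a third that converts additive error into relative error. All proofs are in Appendix~\ref{app}.

\begin{lemma}[Periodicity]\label{lem:periodic}
For every integer $K\ge2$ one can compute, in time $\poly(B,K)$, a nonempty set $\LL_K$ of at most $(nK)^3$ pairs of words $(x,y)$, with $y$ nonempty and $|xy|\le nK$, that has the following property. Suppose a word $w$ is played from some initial distribution, and its expected undiscounted number of departures is less than $1-1/K$. Then every contiguous subword of $w$ is a prefix of $xyyy\cdots$ for some $(x,y)\in\LL_K$.
\end{lemma}

A \emph{run} is a possibly empty prefix of $xyyy\cdots$ with $(x,y)\in\LL_K$. A \emph{piece} is a run followed by one arbitrary action. By the lemma, a blind sequence must accumulate almost one expected departure each time it needs a new piece.

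It remains to choose the lengths of the runs, which may be exponentially large. Repeating $y$ a total of $\ell$ times applies the $\ell$th power of a substochastic matrix. As a function of $\ell$, such powers can oscillate irregularly enough to encode satisfiability. A short random delay removes the oscillation. For an integer $r\ge n$, let
\begin{equation}\label{eq:Z}
Z=\sum_{q=1}^{n}\sum_{i=1}^{r}U_{q,i},\qquad U_{q,i}\text{ independent and uniform on }\{0,\dots,q-1\}.
\end{equation}
Then $0\le Z\le J:=rn(n-1)/2$.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $P$ be any $n\times n$ substochastic matrix. For integers $1\le\ell_0\le H$ and $0\le i\le \ell_0/(r(n+1)^2)$,
\[
\Big\|\,\E P^{\ell_0+i+Z}-\sum_{j=0}^{r-1}\binom ij\,\big(\E P^{Z}\big)P^{\ell_0}(P-I)^j\Big\|\le2^{-r}(5rH)^n .
\]
\end{lemma}

Hence $\{1,\dots,H\}$ splits into $O(rn^2\log 2H)$ intervals, on each of which $\ell\mapsto\E P^{\ell+Z}$ is exponentially close to a polynomial of degree less than $r$. No mixing or aperiodicity assumption is involved.

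Let $\beta$ be the least positive transition probability. Let $\S_0$ be the set of initial states from which the sequence $\mu(X_0),\mu(X_1),\dots$ generated by $\mu$ is almost surely equal to one fixed sequence.

\begin{lemma}\label{lem:zero}
The set $\S_0$ is computable in polynomial time. From each $s\in\S_0$, an explicit policy that never senses has price zero. For $s\notin\S_0$, every policy satisfies $N^\pi(s)+D^\pi(s)\ge(\alpha\beta)^{n^2}$.
\end{lemma}

\begin{algorithm}[t]
\caption{Planning with periodic runs}\label{alg}
\textbf{Input:} $\M_k$ and $\eps\in(0,1]$\qquad\textbf{Output:} $\hat\pi$ and $\hat v$
\begin{algorithmic}[1]
\State Compute $\mu$, $g$, $\S_0$, the parameters below, and $\LL_K$.
\State Form, implicitly, the menu $\Omega$ of short and long plans.
\State Use Lemma~\ref{lem:smooth} to replace $(c_\omega,P_\omega)$ by piecewise polynomial upper bounds $(\tilde c_\omega,\tilde P_\omega)$.
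\State Let $\tilde v$ maximise $\sum_sv(s)$ subject to $0\le v\le\tilde c_\omega+\tilde P_\omega v$ for all $\omega\in\Omega$.
\State At an observed $s\notin\S_0$, let $\hat\pi$ execute a plan minimising $(\tilde c_\omega+\tilde P_\omega\tilde v)(s)$. Set $\hat v(s)=\tilde v(s)$.
\State At an observed $s\in\S_0$, let $\hat\pi$ switch to the policy of Lemma~\ref{lem:zero}. Set $\hat v(s)=0$.
\end{algorithmic}
\end{algorithm}

\subsection{Walkthrough of Algorithm~\ref{alg}}

\noindent\textbf{Line 1.} Set
\begin{gather*}
K=\lceil8/\eps\rceil,\qquad \eta=\frac{k(\alpha\beta)^{n^2}}{K},\qquad
H=1+\Big\lceil\frac1{1-\alpha}\Big\rceil\Big\lceil\log_2\frac{k}{\eta(1-\alpha)}\Big\rceil,\\
\delta=\frac{1-\alpha}2\min\Big\{1,\frac{\eta}{1+k/(1-\alpha)}\Big\},\qquad
\Gamma=1+\frac k\alpha+\frac{\max g}{1-\alpha}.
\end{gather*}
Then $k\alpha^{H-1}/(1-\alpha)\le\eta$. Let $r\ge n$ be the least integer with $2^{-r}(5rH)^n\le\delta/(4n\Gamma)$. It satisfies $r\le\poly(B,\log K)$ and determines $Z$ and $J$ through \eqref{eq:Z}. Finally, set
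\[
\Lambda=\begin{cases}(J+2)nK&\text{if }(1-\alpha)(J+2)nK\le1/K,\\ H&\text{otherwise.}\end{cases}
\]
In the second case $1/(1-\alpha)<(J+2)nK^2$. So $\Lambda\le\poly(B,K)$ in both cases.

\medskip\noindent\textbf{Line 2.} A \emph{head} is the empty word or a piece of length at most $\Lambda$. The menu $\Omega$ consists of
\begin{itemize}
\item the \emph{short plans}: all nonempty words $hh'$, where $h$ and $h'$ are heads;
\item the \emph{long plans}: all random words $h\,x\,y^{\ell+Z}$, where $h$ is a head, $(x,y)\in\LL_K$ and $1\le\ell\le H$.
\end{itemize}
The delay $Z$ is drawn afresh at each execution. There are polynomially many short plans and polynomially many triples $(h,x,y)$. Only $\ell$ can have an exponential range.

\medskip\noindent\textbf{Lines 3--6.} Finding a violated constraint in Line 4 amounts to minimising univariate polynomials in $\ell$, so the ellipsoid method applies. The output policy stores one plan per state and needs only counters to execute it.

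\section{Guarantees and Their Limits}

\subsection{Arbitrary discount factors}

\begin{theorem}\label{thm:main}
For every instance of $\M_k$ and every $\eps\in(0,1]$, Algorithm~\ref{alg} runs in deterministic time $\poly(B,1/\eps)$, and its output satisfies
\begin{equation}\label{eq:main}
W^{\hat\pi}\le\hat v\le(1+\eps)\big(W^\pi+kN^\pi+kD^\pi\big)\qquad\text{for every policy }\pi .
\end{equation}
In particular, if $\Delta>0$, the output is a $(1+\eps)\max\{2,\,1+k/\Delta\}$-approximation.
\end{theorem}

Inequality \eqref{eq:main} needs no gap. It says that an efficient planner can match any policy if it is granted one extra observation each time that policy senses or departs. The extra observation per departure cannot be avoided.

\begin{theorem}\label{thm:np}
Fix a rational $\rho>0$ and a constant $c<1+\rho$. Computing a $c$-approximation is NP-hard, even on instances with two actions, $\Delta=1$ and $k=\rho$.
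\end{theorem}

Thus, for every rational $\rho\ge1$ and unless $\mathrm P=\mathrm{NP}$, \emph{the infimum of the ratios achievable in polynomial time on instances with $k\le\rho\Delta$ is exactly $1+\rho$}. Letting $\rho$ grow shows that no constant ratio is achievable on all instances. It also shows that $kD^\pi$ in \eqref{eq:main} cannot be replaced by $c'kD^\pi$ for any constant $c'<1$, since that would give the ratio $(1+\eps)\max\{2,1+c'\rho\}$.

\subsection{Polynomial effective horizon}

The instances behind Theorem~\ref{thm:np} have an exponentially large effective horizon $1/(1-\alpha)$. When the horizon is polynomial, the lengths of several runs can be enumerated jointly. This gives a truncation of $\M_k$ by the number of pieces between observations.

\begin{theorem}\label{thm:ptas}
Take $K=2$. For integers $m,H\ge1$, let $\Omega(m,H)$ be the menu of all nonempty words of length at most $H$ that are concatenations of at most $2m$ pieces. Its optimal policy can be computed in time $(BH)^{O(m)}$, and
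\begin{equation}\label{eq:ptas}
v_{\Omega(m,H)}\le W^\pi+\frac km D^\pi+\frac{k\alpha^{H-1}}{1-\alpha}\qquad\text{for every policy }\pi .
\end{equation}
Consequently, if $\Delta>0$ and $\eps\in(0,1]$, a $(1+\eps)$-approximation can be computed in time
\[
\Big(\frac{B}{\eps(1-\alpha)}\Big)^{O(1+k/(\eps\Delta))}.
\]
\end{theorem}

The last term of \eqref{eq:ptas} is the bound of \citet{kapoor} for truncation at depth $H-1$, which searches on the order of $|A|^H$ words. Theorem~\ref{thm:ptas} makes the dependence on the depth polynomial and adds only the term $kD^\pi/m$. The exponent has the right order in $1/\eps$.

\begin{theorem}\label{thm:eth}
Fix a rational $\rho>0$ and assume ETH. There is no computable $f$ for which $(1+\eps)$-approximations can be computed in time $f(\eps)\,(B/(1-\alpha))^{o(1/\eps)}$, even on instances with two actions, $\Delta=1$ and $k=\rho$.
\end{theorem}

\section{Discussion and Conclusion}

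The option to buy the state does make planning easier, as \citet{kapoor} anticipated, and the ratio $k/\Delta$ measures by how much. A complicated blind plan must depart from the fully observed optimum, at a cost of at least $\Delta$ per departure. An efficient planner can pay $k$ for an observation and avoid the search for that plan. For $k\ge\Delta$ and unrestricted horizons, no polynomial-time method improves on this exchange unless $\mathrm P=\mathrm{NP}$.

Three limitations remain. For $k<\Delta$ and unrestricted horizons, we only locate the threshold in $[1+k/\Delta,\,2]$. If optimal actions are tied, as in an absorbing state where all actions are equivalent, then \eqref{eq:main} and \eqref{eq:ptas} still hold but do not yield a fixed ratio. Finally, the running time of Algorithm~\ref{alg} is a polynomial of high degree, and we have not tested it numerically. The runs of Lemma~\ref{lem:periodic} are cheap to list, and would be natural candidates for the search step of SPI.

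\appendix
\section{Proofs}\label{app}

A randomised policy is a mixture of deterministic ones, and $W^\pi$, $N^\pi$ and $D^\pi$ are linear in the mixture. We may therefore take every competing policy $\pi$ to be deterministic.

\subsection{Proof of Lemma~\ref{lem:periodic}}

Let $e(s,w)$ be the probability that the sequence $\mu(X_0)\mu(X_1)\cdots$ begins with $w$, when the chain starts at $s$ and follows $\mu$. This is also the probability that playing $w$ from $s$ produces no departure, because the two processes agree until the first departure. Define
\[
\LL_K=\{(x,y):\ y\text{ nonempty},\ |xy|\le nK,\ e(s,xy)>1/K\text{ for some }s\}.
\]
For fixed $s$, the words with $e(s,w)>1/K$ include $\mu(s)$ and are closed under taking prefixes. There are fewer than $K$ of each length. They can therefore be listed one length at a time, with $e(s,w)$ computed by matrix multiplication. Counting states, lengths, words and splitting points gives $|\LL_K|\le n\cdot nK\cdot K\cdot nK$.

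A contiguous subword of $w$ satisfies the hypothesis for the state distribution at its own starting time. So it suffices to treat $w=a_0\cdots a_{\ell-1}$ itself, and we may assume $\ell\ge1$. By the union bound, the probability of no departure exceeds $1/K$. Hence $e(s,w)>1/K$ for some $s$. If $\ell\le nK$, take $x$ empty and $y=w$.

Otherwise, write $w_i=a_i\cdots a_{\ell-1}$ for $0\le i\le nK$. By the Markov property,
\[
e(s,w)=\sum_{s'}\Pr\big(\text{no departure before time }i,\ X_i=s'\big)\,e(s',w_i).
\]
So for each $i$ there is a state $s_i$ with $e(s_i,w_i)>1/K$. Some state $s'$ equals $s_i$ for at least $K$ indices $i$. Starting from $s'$, the corresponding events ``the action sequence begins with $w_i$'' each have probability above $1/K$, so two of them intersect. Thus there are $i<j\le nK$ such that $w_j$ is a prefix of $w_i$. This means that $a_{t+j-i}=a_t$ whenever $i\le t<\ell-(j-i)$.

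Hence $w$ is a prefix of $xyyy\cdots$, where $x=a_0\cdots a_{i-1}$ and $y=a_i\cdots a_{j-1}$. Since $xy$ is a prefix of $w$, we have $(x,y)\in\LL_K$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

Put $d=n+1$ and
\[
\varphi(z)=\prod_{q=1}^n\frac{1+z+\dots+z^{q-1}}q,
\]
so that $\E P^Z=\varphi(P)^r$. We use the theorem of \citet{dd} (see also \citealp{ks}): every eigenvalue $\nu$ of a $d\times d$ stochastic matrix satisfies $|\mathrm{Im}\,\nu|\le(1-\mathrm{Re}\,\nu)\cot(\pi/d)$. Since $\sin(\pi/d)\ge2/d$, it follows that
\begin{equation}\label{eq:dd}
|1-\nu|\le\tfrac d2\,(1-\mathrm{Re}\,\nu).
\end{equation}
By adding an absorbing state, \eqref{eq:dd} applies to the eigenvalues of every power of $P$.

\medskip\noindent\emph{Step 1: every eigenvalue $\lambda\ne0$ of $P$, with $|\lambda|=e^{-\tau}$, satisfies}
\begin{equation}\label{eq:spec}
|(1-\lambda)\varphi(\lambda)|\le d^2\tau .
\end{equation}
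Let $Pu=\lambda u$ with $u\neq0$. If $u(s)\ne0$, then $\sum_{s'}P(s,s')\,u(s')/(\lambda u(s))=1$. The row sum is at most one, so some $s'$ has $\mathrm{Re}[u(s')/(\lambda u(s))]\ge1$. In particular $u(s')\ne0$, and we can repeat the choice from $s'$. This leads to a cycle of some length $q\le n$. The ratios $z_1,\dots,z_q$ along the cycle satisfy $\mathrm{Re}\,z_j\ge1$ and $\prod_jz_j=\lambda^{-q}$.

Let $\theta_j\in(-\pi/2,\pi/2)$ be the argument of $z_j$. Then $|z_j|\ge1/\cos\theta_j\ge e^{\theta_j^2/2}$, and so $\sum_j\theta_j^2/2\le q\tau$. By Cauchy--Schwarz, $\theta=\sum_j\theta_j$ satisfies $\theta^2/2\le q^2\tau$. Therefore
\[
1-\mathrm{Re}\,\lambda^q=1-e^{-q\tau}\cos\theta\le q\tau+q^2\tau .
\]
Applying \eqref{eq:dd} to $\lambda^q$ gives $|1-\lambda^q|/q\le\frac d2(1+q)\tau\le d^2\tau$. The product of $1-\lambda$ and the $q$th factor of $\varphi(\lambda)$ is $(1-\lambda^q)/q$. The other factors have modulus at most one. This proves \eqref{eq:spec}.

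\medskip\noindent\emph{Step 2: the error is at most $\|Y^r\|$ for a matrix $Y$ of small spectral radius.}
The error is zero if $i<r$, so assume $i\ge r$. Let $\mathsf h_j$ be the complete homogeneous symmetric polynomial of degree $j$. Newton interpolation at nodes $\nu_1,\dots,\nu_p$, which need not be distinct, gives for $t\ge p$
\begin{equation}\label{eq:newton}
z^t=\sum_{j=0}^{p-1}\mathsf h_{t-j}(\nu_1,\dots,\nu_{j+1})\prod_{l\le j}(z-\nu_l)
+\mathsf h_{t-p}(\nu_1,\dots,\nu_p,z)\prod_{l\le p}(z-\nu_l).
\end{equation}
In $j+1$ variables, $\mathsf h_{t-j}$ has $\binom tj$ monomials. Taking $r$ nodes equal to $1$ yields
\[
z^i=\sum_{j<r}\binom ij(z-1)^j+(z-1)^rR(z),
\]
where $R$ has nonnegative coefficients with sum $\binom ir\le i^r$. The error matrix in the lemma is thus $\varphi(P)^rP^{\ell_0}(P-I)^rR(P)$. Put $b=\lfloor\ell_0/r\rfloor$ and note that $b\ge id^2$. Since $\|P\|\le1$, the error is at most $\|Y^r\|$, where
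\[
Y=i\,\varphi(P)\,P^{b}\,(P-I).
\]
We have $\|Y\|\le2i\le2H$. By \eqref{eq:spec}, each eigenvalue of $Y$ is zero or has modulus at most
\[
id^2\tau e^{-b\tau}\le b\tau e^{-b\tau}<\tfrac12 .
\]

\medskip\noindent\emph{Step 3: bounding $\|Y^r\|$.}
Apply \eqref{eq:newton} with $t=r$ and with the $n$ eigenvalues of $Y$ as nodes. At $z=Y$ the last term vanishes by the Cayley--Hamilton theorem. Hence
\[
\|Y^r\|\le\sum_{j<n}\binom rj2^{-(r-j)}\big(2H+\tfrac12\big)^j\le2^{-r}\sum_{j<n}(5rH)^j\le2^{-r}(5rH)^n .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:zero}}

Consider the graph on $\S\times\S$ in which both coordinates make a transition of positive probability under $\mu$. Then $s\notin\S_0$ exactly when some pair $(s',s'')$ with $\mu(s')\ne\mu(s'')$ is reachable from $(s,s)$. This can be checked in polynomial time. From $s\in\S_0$, simulate any one path of positive-probability transitions under $\mu$ and play its actions blindly. Almost surely no departure occurs, so the price is zero.

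For $s\notin\S_0$, let $t<n^2$ be the distance to the nearest such pair. The actions of $\mu$ before time $t$ are deterministic. If $\pi$ senses or differs from them before time $t$, the first such event occurs with probability one, and $N^\pi(s)+D^\pi(s)\ge\alpha^t$. Otherwise $A_t$ is a fixed action, while $X_t$ takes each of the values $s'$ and $s''$ with probability at least $\beta^t$. Then $D^\pi(s)\ge(\alpha\beta)^t$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\pi$ and write $U=W^\pi+kN^\pi+kD^\pi$.

\medskip\noindent\emph{Step 1: cutting $\pi$ into segments.}
At time $0$ and after each observation, $\pi$ commits to an action sequence that either ends with a sensing action or is infinite. Let $d_t$ be the probability of a departure at time $t$, conditional on the observations of $\pi$ so far. Then $D^\pi=\E\sum_t\alpha^td_t$.

Cut each committed sequence into \emph{segments}, from left to right. A segment ends with the first action at which one of the following happens:
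\begin{enumerate}
\item[(a)] $\pi$ senses;
\item[(b)] the sum of $d_t$ over the segment reaches $1-1/K$;
\item[(c)] the length of the segment reaches $H$.
\end{enumerate}
The segments of a committed sequence are known when that sequence starts. Without its last action, a segment has fewer than $1-1/K$ expected departures. By Lemma~\ref{lem:periodic}, every segment and every nonempty suffix of a segment is a piece.

Let $t(w)$ be the time of the last action of a segment $w$. The expected sum of $\alpha^{t(w)}$ over segments of type (a) is $N^\pi$. A segment of type (b) satisfies $(1-1/K)\alpha^{t(w)}\le\sum_{t\in w}\alpha^td_t$. Segments of type (c) end at distinct times, all at least $H-1$. Therefore
\begin{equation}\label{eq:count}
k\,\E\sum_w\alpha^{t(w)}\le kN^\pi+\frac{kD^\pi}{1-1/K}+\eta .
\end{equation}

\medskip\noindent\emph{Step 2: imitating $\pi$ with plans from $\Omega$.}
We construct a policy $\pi'$ that plays the same actions as $\pi$, senses whenever $\pi$ does, and ignores its other observations. It keeps a head $h$ of actions still to be played, initially empty. It handles the segments $w$ in order.

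If $|w|\le\Lambda$, then $\pi'$ executes the short plan $hw$ and resets $h$ to the empty word.

Suppose $|w|>\Lambda$. Since $|w|\le H$, we are in the first case of the definition of $\Lambda$. So $\Lambda=(J+2)nK$, and $\alpha^\Lambda\ge1-1/K$ by Bernoulli's inequality. Write $w=ua$, where $a$ is an action and $u$ is a prefix of $xyyy\cdots$ with $(x,y)\in\LL_K$. Put
\[
\ell=\Big\lfloor\frac{|u|-|x|}{|y|}\Big\rfloor-J .
\]
Since $|u|\ge(J+2)nK$ and $|x|,|y|\le nK$, we have $1\le\ell\le H$. The policy $\pi'$ executes the long plan $h\,x\,y^{\ell+Z}$. For every value of $Z$ we have $w=x\,y^{\ell+Z}h'$, where $h'$ is a nonempty suffix of $w$ of length at most $(J+1)|y|\le\Lambda$. So $h'$ is a head. If $\pi$ senses at the end of $w$, then $\pi'$ next executes the short plan $h'$ and resets $h$ to the empty word. Otherwise it sets $h=h'$ and proceeds to the next segment.

In every case $\pi'$ adds at most one sensing action per segment, at a time no earlier than $t(w)-\Lambda$, and exactly at $t(w)$ if $|w|\le\Lambda$. Its discounted cost is at most $k\alpha^{t(w)}/(1-1/K)$. Since $G^{\pi'}=G^\pi$, inequality \eqref{eq:count} gives
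\begin{equation}\label{eq:menu}
v_\Omega\le W^{\pi'}\le(1-1/K)^{-2}(U+\eta).
\end{equation}

\medskip\noindent\emph{Step 3: polynomial upper bounds.}
For short plans, compute $(\tilde c_\omega,\tilde P_\omega)=(c_\omega,P_\omega)$ exactly. For long plans, fix $(h,x,y)$. Let $P$ be the linear part of $F_y$, which is substochastic. Let $f$ be the fixed point of $F_y$, so that $0\le f\le\max g/(1-\alpha)$. For $\omega=h\,x\,y^{\ell+Z}$ we have
\begin{equation}\label{eq:affine}
c_\omega+P_\omega v=F_{hx}\Big(f+\E P^{\ell+Z}\big(\tfrac k\alpha\one+v-f\big)\Big).
\end{equation}
Partition $\{1,\dots,H\}$ greedily into intervals of the form allowed by Lemma~\ref{lem:smooth}. Consecutive left endpoints grow by a factor of at least $1+1/(r(n+1)^2)$, so there are $O(rn^2\log2H)$ intervals. On each, the lemma approximates $\E P^{\ell+Z}$ within $\delta/(4n\Gamma)$ by a polynomial in $\ell$.

Every factor in that polynomial except $P^{\ell_0}$ can be computed exactly in polynomial time. Compute $P^{\ell_0}$ by repeated squaring, rounding entries down to multiples of $2^{-p}$. The matrices remain substochastic, and the total error is $O(nH2^{-p})$. This error is magnified by at most $r(2H)^r$ in the polynomial. A polynomial number $p$ of bits therefore keeps the overall error below $\delta/(2n\Gamma)$.

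Substitute the result into \eqref{eq:affine}. Since $F_{hx}$ is nonexpansive, each entry of $c_\omega$ and $P_\omega$ is approximated within $\delta/(2n)$. Add $\delta/(2n)$ to each entry. We obtain $\tilde c_\omega$ and $\tilde P_\omega$, whose entries on each interval are rational polynomials in $\ell$ of polynomial size. Entrywise,
\begin{equation}\label{eq:sur}
0\le\tilde c_\omega-c_\omega\le\delta/n,\qquad0\le\tilde P_\omega-P_\omega\le\delta/n .
\end{equation}

\medskip\noindent\emph{Step 4: solving the linear program.}
By \eqref{eq:sur}, each $\tilde P_\omega$ is nonnegative with row sums at most $\alpha+\delta\le(1+\alpha)/2$. Thus $\Psi v=\min_\omega(\tilde c_\omega+\tilde P_\omega v)$ is a monotone contraction, and its fixed point is nonnegative. Every $v$ with $v\le\Psi v$ lies below this fixed point. The fixed point is therefore the unique optimum $\tilde v$ of Line 4.

Given a rational $v$ and a state $s$, we can minimise $(\tilde c_\omega+\tilde P_\omega v)(s)$ over $\Omega$ exactly in polynomial time. Short plans are enumerated. For each triple $(h,x,y)$ and each interval, we must minimise a rational polynomial over the integers of the interval. If it is not constant, locate the real roots of its derivative to within $1/2$, and compare its values at the nearby integers and at the endpoints.

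This gives a separation oracle for Line 4 and also implements Line 5. A linear program whose constraints each have polynomial size, and which has a polynomial-time separation oracle, can be solved exactly in polynomial time \citep[Theorem~6.4.9]{gls}. The total running time is $\poly(B,1/\eps)$.

\medskip\noindent\emph{Step 5: the guarantee.}
Consider the policy that uses a minimising plan from Line 5 at every state. By \eqref{eq:sur} and $\tilde v\ge0$, its plan $\omega$ at $s$ satisfies $(c_\omega+P_\omega\tilde v)(s)\le\tilde v(s)$. Iterating shows that its price is at most $\tilde v$. Line 6 replaces some nonnegative continuation prices by zero. Hence $W^{\hat\pi}\le\hat v$.

Also by \eqref{eq:sur}, $\Psi v_\Omega\le v_\Omega+\delta(1+k/(1-\alpha))$. Monotonicity and contraction give
\[
\tilde v\le v_\Omega+\frac{2\delta}{1-\alpha}\Big(1+\frac k{1-\alpha}\Big)\le v_\Omega+\eta .
\]
For $s\notin\S_0$, Lemma~\ref{lem:zero} gives $\eta\le U(s)/K$. Using \eqref{eq:menu} and $K\ge8/\eps\ge8$,
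\[
\hat v(s)\le\frac{1+2/K}{(1-1/K)^2}\,U(s)\le\Big(1+\frac4{K-2}\Big)U(s)\le(1+\eps)U(s).
\]
On $\S_0$ we have $\hat v=0$. This proves \eqref{eq:main}. Finally, if $\Delta>0$, then \eqref{eq:price} gives
\[
U\le(1+k/\Delta)G^\pi+2kN^\pi\le\max\{2,1+k/\Delta\}\,W^\pi .
\]
Taking the infimum over $\pi$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:np}}

We reduce from 3SAT. Consider a formula with $m$ clauses and $\nu$ variables. Let $p_1,\dots,p_\nu$ be the first $\nu$ primes, which are polynomially bounded, and let $\Pi$ be their product. An integer $t$ encodes the assignment in which variable $i$ is true exactly when $p_i$ divides $t$. Every assignment is encoded by some $t\in[1,\Pi]$. Whether $t$ satisfies clause $j$ depends only on $t\bmod q_j$, where $q_j$ is the product of the at most three primes of that clause.

Let $k=\rho$ and fix a rational $\eps\in(0,1/4)$. Set
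\[
b=\Big\lceil\frac{1+k}k\Big\rceil,\quad M=\Big\lceil\frac{2bm(1+k)\Pi}{\eps^2}\Big\rceil,\quad T=2bM,\quad\xi=\frac{m(1+k)}{M^2},\quad\alpha=1-\frac\eps T .
\]
These numbers have polynomially many bits. They satisfy
\[
\xi T\le\eps^2/\Pi,\qquad\sigma:=\alpha^T(1-\xi)^T\ge1-2\eps .
\]
The actions are \emph{wait} and \emph{exit}. The states are as follows.
\begin{itemize}
\item In \emph{start}, waiting costs $0$ and exiting costs $1$. Both lead to $(j,1)$ for a uniformly random clause $j$.
\item In $(j,i)$, where $i\in\mathbb Z/q_j\mathbb Z$, waiting costs $0$. It leads to $(j,i+1)$ with probability $1-\xi$ and to \emph{fail} with probability $\xi$. Exiting leads to \emph{goal}. It costs $1$ if $i$ satisfies clause $j$, and $m(1+k)$ otherwise.
\item The state \emph{goal} is absorbing. Waiting costs $0$ and exiting costs $1$.
\item The state \emph{fail} is absorbing. Waiting costs $1$ and exiting costs $0$.
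\end{itemize}
Each state has one free action, and its other action costs at least $1$. Hence $V^*=0$, $g=\C$ and $\Delta=1$. All prices below are from \emph{start}.

\medskip\noindent\emph{Satisfiable formulas.}
Let $t\in[1,\Pi]$ encode a satisfying assignment. Exit at time $t$, wait at all other times, and never sense. The state \emph{fail} is reached with probability at most $\xi\Pi$, so
\[
W^*\le1+\frac{\xi\Pi}{1-\alpha}\le1+\eps .
\]

\medskip\noindent\emph{Unsatisfiable formulas.}
Fix a deterministic policy. Its $j$th \emph{nominal trajectory} is the one on which clause $j$ is drawn and no failure occurs. Given $j$, the process follows this trajectory through time $T$ with probability at least $(1-\xi)^T$. There are three cases.

\emph{Case 1: on some nominal trajectory, the policy exits during $[1,T]$, and no sensing action precedes the first such exit.} The policy then exits at the same time $t$ on every nominal trajectory. The assignment encoded by $t$ violates some clause. The price is at least $\sigma\cdot\frac1m\cdot m(1+k)$.

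\emph{Case 2: on some nominal trajectory $j$, the policy does not exit during $[1,T]$ and senses fewer than $b$ times in this period.} Divide $[1,T]$ into $b$ intervals of length $2M$. On one of them, say $[t_0,t_0+2M-1]$, it only waits blindly. Consider the event that clause $j$ is drawn and the failure occurs on a transition out of one of the times $t_0,\dots,t_0+M-1$. This event has probability at least $M\xi(1-\xi)^T/m$. On it the observations up to time $t_0$ are nominal, so the policy still waits throughout the interval. It pays $1$ at each of the last $M$ steps. The price is at least $\sigma\xi M^2/m=\sigma(1+k)$.

\emph{Case 3: neither of the above holds.} By time $T$, on every nominal trajectory, the policy has either both sensed and exited, or sensed at least $b$ times. It has paid at least $1+k$ before discounting, so the price is at least $\sigma(1+k)$.

Thus $W^*\ge(1-2\eps)(1+\rho)$. Choose $\eps$ so that $c(1+\eps)<(1-2\eps)(1+\rho)$. The value $\hat v(\emph{start})$ of a $c$-approximation then decides satisfiability. \qed

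\subsection{Proof of Theorem~\ref{thm:ptas}}

There are at most $|\LL_2|\,H\,|A|$ pieces of length at most $H$. The menu therefore has $(BH)^{O(m)}$ plans, each with coefficients of size $\poly(B,H)$. Linear programming solves it within the stated time.

Fix $\pi$ and cut it into segments as in Step 1 of the proof of Theorem~\ref{thm:main}, with the threshold in (b) replaced by $m$. Subdivide each segment from left to right, closing a group as soon as its sum of $d_t$ reaches $1/2$ or the segment ends. By Lemma~\ref{lem:periodic} with $K=2$, each group is a piece. The groups other than the last each have sum at least $1/2$, and together they have sum less than $m$. So there are at most $2m$ groups, and the segment belongs to $\Omega(m,H)$.

Let $\pi'$ play the actions of $\pi$ and sense at the end of every segment. Segments of type (a) add no cost. A segment $w$ of type (b) adds at most $k\alpha^{t(w)}\le\frac km\sum_{t\in w}\alpha^td_t$. Segments of type (c) add at most $k\alpha^{H-1}/(1-\alpha)$ in total. This proves \eqref{eq:ptas}.

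Now let $\Delta>0$ and take $m=\lceil2k/(\eps\Delta)\rceil$. By \eqref{eq:price}, $kD^\pi/m\le\eps W^\pi/2$. By \eqref{eq:price} and Lemma~\ref{lem:zero},
\[
W^\pi(s)\ge\min\{k,\Delta\}(\alpha\beta)^{n^2}\ge2^{-\poly(B)}\qquad(s\notin\S_0).
\]
Some $H\le\poly(B)\log(2/\eps)/(1-\alpha)$ therefore makes the last term of \eqref{eq:ptas} at most $\eps W^\pi(s)/2$ for all $\pi$ and all $s\notin\S_0$. States in $\S_0$ are handled as in Line 6 of Algorithm~\ref{alg}. \qed

\subsection{Proof of Theorem~\ref{thm:eth}}

Under ETH, there is no computable $f$ for which one can decide in time $f(m)\nu^{o(m)}$ whether a graph on vertices $1,\dots,\nu$ has a dominating set of size $m$ \citep{chen}. Given such an instance with $1\le m\le\nu$, we build an MDP with actions \emph{skip} and \emph{pick}, and set $k=\rho$.

The transition at time $0$ draws a uniformly random vertex $j$. At time $i\in\{1,\dots,\nu\}$ the agent skips or picks vertex $i$. The state records $j$, the time, the number of picks, and whether $j$ or a neighbour of $j$ has been picked. After time $\nu$, the process enters an absorbing goal if exactly $m$ vertices were picked and $j$ is dominated. Otherwise it enters a \emph{trap}, which consists of two states and is resampled uniformly at every step. In one trap state picking costs $0$ and skipping costs $1$. In all other states skipping costs $0$ and picking costs $1$. Thus $V^*=0$ and $\Delta=1$.

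Choose $\alpha$ with $1/(1-\alpha)\le\poly(\nu)$ such that
\[
\frac{\min\{k,1/2\}}{\nu(1-\alpha)}\ge m+k,\qquad\alpha^{\nu+2}(m+k)>m+\frac k2 .
\]
If a dominating set of size $m$ exists, picking it blindly has price at most $m$.

Suppose none exists, and fix a deterministic policy. Its trajectory through time $\nu$ is determined by $j$. At each step in the trap, it either pays $k$ or plays the costly action at the next step with probability $1/2$. So if some $j$ leads to the trap, the price is at least
\[
\frac1\nu\cdot\frac{\alpha^{\nu+2}\min\{k,1/2\}}{1-\alpha}\ge\alpha^{\nu+2}(m+k).
\]
If no $j$ leads to the trap, the picked set must depend on $j$, so the policy senses before time $\nu$. The time of its first sensing action does not depend on $j$, and it always picks $m$ vertices. Its price is again at least $\alpha^{\nu+2}(m+k)$.

Hence $W^*>m+k/2$ at the initial state. A $(1+\eps)$-approximation with $\eps=\rho/(2m)$ distinguishes the two cases. Since $B/(1-\alpha)\le\poly(\nu)$, the theorem follows. \qed

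\end{document}
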